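\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}

\title{Two measurement bases suffice for approximate tomography of most pure states in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two orthonormal bases never determine a generic pure state in finite dimension. Feng \textit{et al.}\ showed that they do determine the states with algebraic amplitudes, a countable set, if the outcome probabilities are known exactly. They asked how large such a set can be, and whether measurement errors can be tolerated. We prove that for every $\eps>0$ and every dimension $d\ge d_0(\eps)$ there are two fixed bases from which a fraction $1-\eps$ of all pure states, in Haar measure, can be reconstructed with fidelity $1-\eps$. The reconstruction tolerates arbitrary errors in the outcome distributions up to a total variation distance that depends only on $\eps$. Hence $C(\eps)d$ copies suffice. Both the number of bases and the dependence on $d$ are optimal. If the two bases are rotated by a common random unitary, the guarantee holds for each pure state with probability $1-\eps$. For $n$ qubits and fixed $\eps$, the measurements need $\mathrm{poly}(n)$ gates. For exact data, we prove that in every dimension some pair of bases is informationally complete on a set whose Haar measure is at least an absolute positive constant. The second basis is a small rotation of the first that acts on the unknown phases as an error-correcting code. Our constants are not explicit and are far from practical.
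\end{abstract}

\maketitle

Pauli asked whether the distributions of position and momentum determine a wave function~\cite{pauli}. In dimension $d$, the corresponding question is whether two orthonormal bases determine a pure state. The number of parameters is right, since both the state and the data have $2d-2$. Nevertheless the answer is no. Every pair of bases confuses two orthogonal states~\cite{carmeli}, and no pair determines even a generic state~\cite{flammia}. Existing schemes therefore use three bases for generic states~\cite{zambrano}, four for all states~\cite{mondragon,jaming}, and five for reconstruction from the optimal number of copies~\cite{xiao,yang}.

Feng \textit{et al.}~\cite{feng} returned to the case of two bases. Using the Lindemann--Weierstrass theorem, they found a pair that separates all states with algebraic amplitudes. These states are dense, and they called the pair asymptotically informationally complete. Their work raises two questions. The first is to find the largest set of states within which two bases suffice. The algebraic states have measure zero. The second is whether a two-bases scheme can survive measurement errors. Their proof needs the probabilities to infinite precision.

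In this work we show that two bases are asymptotically complete in an operational sense. For any fixed $\eps$ and all large $d$, a suitable pair reconstructs a fraction $1-\eps$ of all pure states with fidelity $1-\eps$ from $\mathcal{O}(d)$ copies, and the tolerated error does not shrink with $d$. A single basis gives vanishing mean fidelity. The minimum number of bases for this task is therefore exactly two. We also show that, with exact data, two bases can identify a fixed positive fraction of all pure states, however large $d$ is.

The scheme does not avoid the ambiguities that underlie the impossibility results. It confines them. Each outcome of the second basis fixes one new phase up to a sign, and at the same time tests the signs chosen earlier. The tests supply slightly more information than the new signs consume, so that with high probability only the last few phases of a long sequence remain in doubt.

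\section{The Pauli problem for typical states}

\noindent\textbf{Motivation.---}
Let $\ket{\psi}=\sum_{j=0}^{d-1}\psi_j\ket{j}$ be a unit vector, identified with its multiples by a global phase. For a unitary $U$, the two bases and their outcome distributions $\bP,\bQ$ are
\begin{equation}
\mathcal{B}_1=\{\ket{j}\},\qquad \mathcal{B}_2=\{U^\dagger\ket{j}\},\qquad
P_j=|\psi_j|^2,\qquad Q_j=|(U\psi)_j|^2 .
\end{equation}
As in Ref.~\cite{feng}, the pair is \textit{informationally complete} on a set of states if different members of the set have different data $(\bP,\bQ)$.

The first basis gives the moduli. The obvious use of the second is to interfere each amplitude weakly with $\psi_0$. This gives the sine of each relative phase and leaves $d-1$ signs open. Prescribing these signs selects a set of measure $2^{1-d}$, while guessing them loses a constant amount of fidelity. There is no spare outcome with which to resolve them, because all $d-1$ independent outcomes are needed to make the number of solutions finite.

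\vspace{6pt}
\noindent\textbf{Asymptotic completeness in measure.---}
Let $\mu_d$ be the unitarily invariant (Haar) probability measure on pure states. We study the following form of the two questions above.

\begin{problem}
Can two bases be informationally complete on a set whose measure $\mu_d$ stays bounded away from zero as $d\to\infty$? Can they reconstruct most states with high fidelity from noisy data?
\end{problem}

We answer both parts affirmatively.

\section{A two-bases scheme and its guarantees}

\noindent\textbf{Scheme.---}
Assign to each index $j$ a level $t(j)\in\{0,\dots,T\}$. Let $A$ be a $d\times d$ matrix with $A_{jk}=0$ unless $t(j)=t(k)+1$. For a small $\theta>0$, put
\begin{equation}\label{eq:U}
U=e^{-iH},\qquad H=\Theta A+A^\dagger\Theta,\qquad \Theta=\operatorname{Diag}\{\theta^{t(j)}\}.
\end{equation}
Each level is coupled much more strongly to the previous level than to the next. As a result (Lemma~\ref{lem:weak} in Methods), for $t(j)\ge1$,
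\begin{equation}\label{eq:current}
\frac{Q_j-P_j}{2\theta^{t(j)}}\;\xrightarrow[\theta\to0]{}\;c_j(\psi):=\im\big[\overline{\psi_j}\,(A\psi)_j\big].
\end{equation}
We call $c_j$ a \textit{current}. The squared moduli and the currents of a vector together form its \textit{record}.

The building block is a \textit{chain}. It has one index at level $0$, the \textit{root}, and $M=2000$ indices at each further level. The blocks of $A$ between successive levels are drawn once from a Gaussian distribution and then fixed. For exact data we use one long chain. For noisy data we use many chains of bounded length, and spend a small fraction of the indices on comparing the phases of their roots.

\vspace{6pt}
\noindent\textbf{Reconstruction from noisy data.---}
Our main result is the following.

\begin{theorem}[Two bases reconstruct most pure states stably]\label{thm:main}
For every $\eps\in(0,1)$ there are $\eta>0$ and $d_0$ with the following property. For each $d\ge d_0$ there are a unitary $U$, an estimator $\hat\psi(\hat\bP,\hat\bQ)$ with values in the unit vectors, and a set $S$ with $\mu_d(S)\ge1-\eps$, such that
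\begin{equation}
|\braket{\hat\psi|\psi}|^2\ge1-\eps
\end{equation}
for all $\psi\in S$ and all probability vectors with $\|\hat\bP-\bP\|_1\le\eta$ and $\|\hat\bQ-\bQ\|_1\le\eta$. For fixed $\eps$, the estimator runs in time $\mathrm{poly}(d)$.
\end{theorem}

Suppose that each basis is measured on $N=\lceil4d/\eta^2\rceil$ copies. The expected $\ell_1$ error of each empirical distribution is at most $\sqrt{d/N}\le\eta/2$. By McDiarmid's inequality, the error exceeds $\eta$ with probability at most $e^{-N\eta^2/8}\le e^{-d/2}$. Thus $C(\eps)d$ copies suffice. The errors in Theorem~\ref{thm:main} may also be systematic or adversarial. They may come from imperfect gates, from readout, or from a mixed input close to $\psi$ in trace distance.

Randomising the pair removes the need for the state to be typical. We say that a random unitary $W$ is \textit{$k$-admissible} if, for every pure state $\psi$,
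\begin{equation}\label{eq:design}
(1-1/d)\,\rho_k\le\E\big(W\ket{\psi}\!\bra{\psi}W^\dagger\big)^{\otimes k}\le(1+1/d)\,\rho_k,
\qquad \rho_k=\int\big(\ket{\phi}\!\bra{\phi}\big)^{\otimes k}d\mu_d(\phi).
\end{equation}
Haar unitaries are $k$-admissible, and so are approximate $k$-designs with relative error $1/d$.

\begin{theorem}[A random pair works for any given state]\label{thm:every}
The objects in Theorem~\ref{thm:main} can be chosen together with an integer $k=k(\eps)$ such that, for $d\ge d_0$, every $k$-admissible $W$ and every fixed pure state $\psi$ satisfy $\Pr[W\psi\in S]\ge1-\eps$.
\end{theorem}

One draws $W$ once, measures in the two bases $W^\dagger\mathcal{B}_1$ and $W^\dagger\mathcal{B}_2$, and outputs $W^\dagger\hat\psi$. For $d=2^n$ and fixed $\eps$, both measurements are efficient. Random circuits with $\mathrm{poly}(n)$ gates form the required designs~\cite{bhh}. The matrix $H$ in our construction has a bounded number of nonzero entries per row. Their positions are computable in time $\mathrm{poly}(n)$, and their values come from a finite list that depends only on $\eps$. Sparse Hamiltonian simulation~\cite{berry} therefore implements $U$ to any fixed accuracy with $\mathrm{poly}(n)$ gates.

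\vspace{6pt}
\noindent\textbf{Exact identification.---}
The next theorem concerns the size of the sets on which two bases are informationally complete.

\begin{theorem}[Two bases identify a constant fraction of all pure states]\label{thm:exact}
There is an absolute constant $C$ with the following property. For every $d\ge2$ and $\delta\in(0,1/2]$ there are a pair of bases and at most $\delta^{-C}$ sets of states, whose union has measure at least $1-\delta$, such that the pair is informationally complete on each set. In particular, in every dimension some pair of bases is informationally complete on a set of measure at least $2^{-C-1}$.
\end{theorem}

In other words, the two exact distributions and $\mathcal{O}(\log(1/\delta))$ further classical bits specify a fraction $1-\delta$ of all states. The obvious scheme described above needs about $d$ further bits.

\vspace{6pt}
\noindent\textbf{Sketch of the proof.---}
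Along a chain, the currents can be solved for the phases one level at a time, with a choice of sign at each index. The solutions form a tree, and we must recognise the right branch. Among states with the same record, the most likely ones are those at which the Jacobian of the map from phases to currents is smallest. This Jacobian is triangular. After normalisation, the geometric mean of the absolute values of its diagonal entries is typically close to $1/(2e^{\gamma/2})$, where $\gamma$ is Euler's constant. We keep only those solutions whose Jacobian is nearly this small.

We then count the retained solutions that leave the true branch $m$ indices before the end. Their expected number is at most the Jacobian bound times an integral over the wrong phases. The difficulty is that a wrong solution may stay strongly correlated with the true one, and the integrand is then large. Lemma~\ref{lem:overlap} controls all correlations at once. It shows that the integral grows essentially no faster than $(\sqrt{2\pi})^m$. The count therefore decays exponentially in $m$, because
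\begin{equation}\label{eq:key}
\sqrt{2\pi}=2.506\ldots<2.669\ldots=2e^{\gamma/2}.
\end{equation}
So only a bounded number of levels at the end of the chain remain ambiguous (Lemma~\ref{lem:chain}), and Theorem~\ref{thm:exact} follows.

A chain of bounded length is decoded stably, by compactness. To join many chains, we estimate the relative phases of their roots along the edges of an expander graph. This gives Theorems~\ref{thm:main} and~\ref{thm:every}. The lemmas are proved in Methods and the theorems in the appendices.

\vspace{6pt}
\noindent\textbf{Discussions on optimality.---}
One basis is not enough. Given $\bP$, the phases of a Haar-random state are independent and uniform. Any estimator thus has mean fidelity at most $\E\max_jP_j\le(1+\ln d)/d$. A linear number of copies is necessary, since any measurement on $N$ copies has mean fidelity at most $(N+1)/(N+d)$~\cite{hayashi}. For small $\eps$, the exceptional set in Theorem~\ref{thm:main} cannot be empty, because two bases always confuse two orthogonal states~\cite{carmeli}. Some lower bound on $d$ is also needed, since two bases on a qubit miss the sign of one Bloch coordinate.

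\begin{table}[t]
\begin{tabular}{llll}
\hline\hline
\textbf{Work} & \textbf{Bases} & \textbf{States} & \textbf{Guarantee}\\
\hline
Refs.~\cite{mondragon,jaming} & 4 & all & uniqueness from exact data\\
Ref.~\cite{zambrano} & 3 & all but a null set & reconstruction from exact data\\
Ref.~\cite{feng} & 2 & algebraic (measure zero) & uniqueness in the set, from exact data\\
Theorem~\ref{thm:exact} & 2 & a constant fraction & uniqueness in the set, from exact data\\
\hline
Ref.~\cite{cho} & $\mathrm{polylog}(d/\eps)$, random & any given state & fidelity $1-\eps$ from $\mathcal{O}(d/\eps)$ copies\\
Refs.~\cite{xiao,yang} & 5 & all & fidelity $1-\eps$ from $\mathcal{O}(d/\eps)$ copies\\
Theorem~\ref{thm:main} & 2 & fraction $1-\eps$, $d\ge d_0(\eps)$ & fidelity $1-\eps$ from $C(\eps)d$ copies\\
Theorem~\ref{thm:every} & 2, random & any given state, $d\ge d_0(\eps)$ & fidelity $1-\eps$ from $C(\eps)d$ copies\\
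\hline\hline
\end{tabular}
\caption{\textbf{Pure-state tomography with few bases.} The guarantees in the lower half hold with high probability over the outcomes and any random choice of bases.}
\label{tab}
\end{table}

\vspace{6pt}
\noindent\textbf{Relation to other works.---}
Table~\ref{tab} lists the closest tomography results. To our knowledge, no earlier scheme with two bases reaches fidelity near one on typical states, even with exact data. Random measurements do not predict this behaviour. For a Haar-random frame with a number of outcomes below any fixed multiple of $d$ less than $2d$, and with vanishing noise, every estimator is asymptotically orthogonal to the state~\cite{dudeja}. The transition to full recovery is placed at $2d$ outcomes in Ref.~\cite{maillard}, and two bases lie exactly at this point. Two bases also always have a state and a direction with zero Fisher information~\cite{xiao}. Their use for certifying a known target state, which is a different task, is studied in Ref.~\cite{coladangelo}.

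Liehr \textit{et al.}~\cite{liehr} recently proved that two measurements determine every pure state in $L^2$ of a non-atomic measure space. Their second measurement is also a small rotation with widely separated scales. Their argument uses the infinite divisibility of the configuration space, and they show that its conclusion fails in the presence of atoms and cannot be made uniformly stable.

Several of our tools are standard. Sorting wrong solutions by the point where they leave the true path comes from the theory of convolutional codes~\cite{viterbi}. Our count is the elementary half of the Kac--Rice formula~\cite{azais}. Polarisation along an expander is due to Alexeev \textit{et al.}~\cite{alexeev}, and the spectral rounding step follows Bandeira, Singer and Spielman~\cite{bss}. The new ingredient is the chain, which corrects its own sign ambiguities without any redundant outcome.

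\section{Discussions}

Two bases cannot determine a generic pure state exactly. We have shown that in high dimension this obstruction can be confined to an arbitrarily small part of the state, for all but an arbitrarily small fraction of states. The reconstruction tolerates errors of a size independent of the dimension.

These are statements of principle. The quantities $\eta(\eps)$, $d_0(\eps)$ and $k(\eps)$ come from compactness arguments, and we have no explicit bounds on them. The constant $C$ in Theorem~\ref{thm:exact} is very large. We do not claim that the dependence on $\eps$ matches the $1/\eps$ scaling available with five bases.

Three questions remain. The first is the true growth of $C(\eps)$ for two bases. The second is whether the measure of a single set in Theorem~\ref{thm:exact} can tend to one. The third is whether Theorem~\ref{thm:main} holds for two local bases, or for the computational and Fourier-type bases of Ref.~\cite{feng}. Our proof covers neither case.

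\section*{Methods}

A standard Gaussian vector has independent circularly symmetric complex Gaussian entries with $\E|z|^2=1$. Its direction has law $\mu_d$. We write $\sgn z=z/|z|$, with $\sgn0=1$.

\subsection{Weak couplings measure currents}

\begin{lemma}\label{lem:weak}
Let $U$ be given by Eq.~\eqref{eq:U}, with $0<\theta\le1$. The quotients in Eq.~\eqref{eq:current} extend to smooth functions of $(\theta,\psi)$ at $\theta=0$. For every unit vector $\psi$,
\begin{equation}
\sum_{j:\,t(j)\ge1}\Big|\frac{Q_j-P_j}{2\theta^{t(j)}}-c_j(\psi)\Big|\le C_A\theta ,
\end{equation}
where $C_A$ depends only on an upper bound for the operator norm $\|A\|$.
\end{lemma}

\begin{proof}
The level structure gives $A^\dagger\Theta=\theta\Theta A^\dagger$, so $H=\Theta(A+\theta A^\dagger)$. The rows of $A$ at level $0$ vanish. Hence $H/\theta$ is a polynomial in $\theta$, of norm at most $2\|A\|$. Write $e^{-iz}=1-iz+z^2f(z)$, where $f$ is entire and $|f|\le1/2$ on the real line. Then
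\[
U=I+\Theta(-iA+\theta X),\qquad X=-iA^\dagger+(A+\theta A^\dagger)(H/\theta)f(H).
\]
The matrix $X$ is analytic in $\theta$, and $\|X\|\le\|A\|+2\|A\|^2$. With $u=(-iA+\theta X)\psi$,
\[
\frac{Q_j-P_j}{2\theta^{t(j)}}=c_j(\psi)+\theta\re\big[\overline{\psi_j}(X\psi)_j\big]+\tfrac12\theta^{t(j)}|u_j|^2 .
\]
This proves smoothness. Summed in absolute value over $t(j)\ge1$, the last two terms give at most $\theta\|X\|+\frac12\theta(\|A\|+\|X\|)^2$.
\end{proof}

\subsection{The overlap inequality}

Recall that $M=2000$. Let $w=(w_1,\dots,w_M)$ be uniform on the probability simplex. This is the law of the normalised squared moduli of a standard Gaussian vector in $\CC^M$. For complex $\xi$ with $|\xi|<1$, define
\begin{equation}
g(\xi,\beta)=\big[2\pi\big(1-\re(\xi e^{-i\beta})\big)\big]^{-1/2},\qquad V(\xi)=(1-|\xi|^2)^{-3M/8}.
\end{equation}
For a nonnegative function $F$ on the open unit disc, put
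\begin{equation}
(\mathcal{L}F)(\xi)=\E_w\int_{[0,2\pi)^M}F\Big(\sum_jw_je^{i\beta_j}\Big)\prod_{j=1}^Mg(\xi,\beta_j)\,d\beta .
\end{equation}
In the application, $\xi$ is the overlap of a true and a wrong solution at one level, and $\mathcal{L}$ advances by one level.

\begin{lemma}\label{lem:overlap}
$\mathcal{L}V\le64\pi M^2(2\pi)^{M/2}\,V\le e^{0.93M}\,V$.
\end{lemma}

\begin{proof}
By rotation we may assume $\xi=\tanh\lambda$ with $\lambda\ge0$, so that $V(\xi)=\cosh^{3M/4}\lambda$.

We first bound $V$ by a superposition of functions whose average over $w$ factorises. For $\tau\ge0$ and $\alpha\in[0,2\pi)$, let
\[
\ell_{\tau,\alpha}(\zeta)=\cosh\tau-\sinh\tau\,\re(e^{-i\alpha}\zeta).
\]
Regard $(\tau,\alpha)$ as polar coordinates on the hyperbolic plane, with area element $\sinh\tau\,d\tau\,d\alpha$. Let $\zeta=e^{i\alpha'}\tanh\lambda'$. The hyperbolic law of cosines gives $\ell_{\tau,\alpha}(\zeta)=\cosh r/\cosh\lambda'$, where $r$ is the distance from $(\tau,\alpha)$ to $(\lambda',\alpha')$. The disc $r\le1/M$ has area at least $\pi/M^2$. On it, $\cosh r\le e^{1/M}$ and $\cosh\tau\le e^{1/M}\cosh\lambda'$. Since $e^{5/4}<2\pi$, integration over this disc shows that
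\begin{equation}\label{eq:superpose}
V(\zeta)\le2M^2\iint\ell_{\tau,\alpha}(\zeta)^{-M}\cosh^{-M/4}\tau\,\sinh\tau\,d\tau\,d\alpha .
\end{equation}

Feynman's parameter identity states that $\E_w(\sum_jw_ja_j)^{-M}=\prod_ja_j^{-1}$ for positive $a_j$. As $\ell_{\tau,\alpha}$ is affine,
\begin{equation}\label{eq:feynman}
\E_w\,\ell_{\tau,\alpha}\Big(\sum_jw_je^{i\beta_j}\Big)^{-M}=\prod_jp_\tau(\beta_j-\alpha),
\end{equation}
where
\[
p_\tau(\beta)=\frac1{\cosh\tau-\sinh\tau\cos\beta}=\sum_{l\in\mathbb{Z}}\tanh^{|l|}(\tau/2)\,e^{il\beta}
\]
is the Poisson kernel, a probability density with respect to $d\beta/2\pi$. We also have $g(\xi,\beta)^2=p_\lambda(\beta)\cosh\lambda/2\pi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_0^{2\pi}g(\xi,\beta)\,p_\tau(\beta-\alpha)\,d\beta\le\sqrt{2\pi q(\alpha)\cosh\lambda},\qquad
q(\alpha)=\int_0^{2\pi}p_\lambda(\beta)p_\tau(\beta-\alpha)\frac{d\beta}{2\pi}.
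\end{equation}
The Fourier coefficients of $q$ are $[\tanh(\lambda/2)\tanh(\tau/2)]^{|l|}$. Hence $\int q\,d\alpha=2\pi$. With $s=\tau-\lambda$, the convexity of $\ln\cosh$ gives
\begin{equation}\label{eq:qmax}
q(\alpha)\le q(0)=\frac{\cosh\frac{\lambda+\tau}2}{\cosh\frac s2}\le\frac{\sqrt{\cosh\lambda\cosh\tau}}{\cosh\frac s2}.
\end{equation}
Combining Eqs.~\eqref{eq:superpose}--\eqref{eq:qmax} with $q^{M/2}\le q(0)^{M/2-1}q$ and $\sinh\tau\le\cosh\tau$, we obtain
\begin{align*}
(\mathcal{L}V)(\xi)&\le2M^2(2\pi\cosh\lambda)^{M/2}\iint q(\alpha)^{M/2}\cosh^{1-M/4}\tau\,d\tau\,d\alpha\\
&\le4\pi M^2(2\pi)^{M/2}\cosh^{3M/4}\lambda\int_0^\infty\sqrt{\frac{\cosh\tau}{\cosh\lambda}}\;\cosh^{1-M/2}(s/2)\,d\tau .
\end{align*}
The last integrand is at most $e^{|s|/2}\cosh^{-2}(s/2)\le4e^{-|s|/2}$, so the integral is at most $16$. This proves the first inequality. For the second, $\frac12\ln2\pi<0.919$ and $\ln(64\pi M^2)<21<0.011M$.
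\end{proof}

\subsection{Decoding a chain}

A vector on a chain of length $T$ is $v=(v_0,v_1,\dots,v_T)$, with $v_0\in\CC$ and $v_t\in\CC^M$ for $t\ge1$. It need not be normalised. The blocks of $A$ are $A_1\in\CC^{M\times1}$ and $A_2,\dots,A_T\in\CC^{M\times M}$. If $v$ has no zero entry, define real numbers $x_{t,j},y_{t,j}$ by
\begin{equation}\label{eq:xy}
y_{t,j}+ix_{t,j}=e^{-i\varphi_{t,j}}\,\frac{(A_tv_{t-1})_j}{\|v_{t-1}\|},\qquad e^{i\varphi_{t,j}}=\sgn v_{t,j}.
\end{equation}
They do not change when $v$ is multiplied by a nonzero scalar. Knowing the record is equivalent to knowing the moduli and all $x_{t,j}$.

Call $v$ \textit{regular} if it has no zero entry and no $y_{t,j}$ vanishes. We use two facts about regular vectors. First, $v_{t-1}$ and $x_{t,j}$ determine $|y_{t,j}|$, and the sign of $y_{t,j}$ then determines $\varphi_{t,j}$. Second, $x_{t,j}$ depends only on $\varphi_{t,j}$ and $v_{t-1}$, and
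\begin{equation}\label{eq:jac}
\partial x_{t,j}/\partial\varphi_{t,j}=-y_{t,j}.
\end{equation}

\begin{lemma}\label{lem:chain}
There are absolute constants $C_1,c_1>0$ with the following property. For all $T\ge K\ge1$ there are blocks $A_1,\dots,A_T$ and a Borel set $G$ of regular vectors, invariant under nonzero scalars, such that
\begin{enumerate}
\item $G$ has standard Gaussian measure at least $1-C_1e^{-c_1K}$;
\item any two vectors in $G$ with the same record agree on levels $0,\dots,T-K$, up to one global phase.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ and all entries of the blocks be independent standard Gaussians. Given $v$, the numbers in Eq.~\eqref{eq:xy} are independent standard complex Gaussians. In particular they are independent of $v$, and $v$ is almost surely regular.

\textit{Step 1: the true vector has a small Jacobian.} Call a regular vector \textit{light} if
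\begin{equation}\label{eq:light}
\prod_{t>s}\prod_{j=1}^M|y_{t,j}|<e^{-0.96M(T-s)}\qquad\text{for all }1\le s\le T-K.
\end{equation}
Each $y_{t,j}$ is a centred real Gaussian of variance $1/2$. Thus $\E\ln|y_{t,j}|=-\ln2-\gamma/2<-0.98$, and $\ln|y_{t,j}|$ has a finite moment generating function near zero. By Chernoff's bound and a sum over $s$, the probability that $v$ is not light is $\mathcal{O}(e^{-cK})$ for an absolute $c>0$.

\textit{Step 2: the first wrong level.} Let $v'\ne v$ have the same record as $v$, with $v'_0=v_0$. Let $s$ be the first level at which they differ. Then $v'_s$ arises from $v_s$ by reversing the signs of $y_{s,j}$ for $j$ in a nonempty set $J\subseteq\{1,\dots,M\}$. Explicitly, $v'_s$ equals the vector $v_s^J$ with entries $v_{s,j}e^{i\beta_j}$, where
\[
e^{i\beta_j}=\frac{y_{s,j}+ix_{s,j}}{-y_{s,j}+ix_{s,j}}\quad(j\in J),\qquad \beta_j=0\quad(j\notin J).
\]
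Now fix $s$ and $J$. The angles $\beta_j$ with $j\in J$ are independent, uniform, and independent of $v$. Put
\[
w_{t,j}=|v_{t,j}|^2/\|v_t\|^2,\qquad \xi_s=\sum_jw_{s,j}e^{i\beta_j}.
\]
For any $j\in J$ and $l\ne j$, we have $1-|\xi_s|^2\ge w_{s,j}w_{s,l}|e^{i\beta_j}-e^{i\beta_l}|^2$. The angle $\beta_j-\beta_l$ is uniform and independent of the weights, and $\E(w_{s,j}w_{s,l})^{-3/8}\le\E\,w_{s,j}^{-3/4}<\infty$. Hence $\E\,V(\xi_s)^{1/M}$ is bounded by an absolute constant. Markov's inequality gives
\begin{equation}\label{eq:start}
\Pr\big[V(\xi_s)>e^{0.02M(T-s)}\big]=\mathcal{O}\big(e^{-0.02(T-s)}\big).
\end{equation}

\textit{Step 3: counting continuations.} Let $s\le T-K$ and $m=M(T-s)$. Let $N_{s,J}$ be the number of light vectors $v'$ that have the same record as $v$, agree with $v$ below level $s$, and satisfy $v'_s=v_s^J$. Write $v'_{t,j}=v_{t,j}e^{i\beta_{t,j}}$ for $t>s$. Such a vector is a zero of the map
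\[
\Phi(\beta)=\big(x_{t,j}(v')-x_{t,j}(v)\big)_{t>s,\,j}
\]
from the $m$-dimensional torus to $\mathbb{R}^m$. The derivative of $\Phi$ is triangular. By Eqs.~\eqref{eq:jac} and~\eqref{eq:light}, $0<|\det D\Phi|<e^{-0.96m}$ at each zero that we count. The inverse function theorem gives
\begin{equation}\label{eq:count}
N_{s,J}\le e^{-0.96m}\liminf_{h\to0}\,(2h)^{-m}\operatorname{vol}\{\beta:\|\Phi(\beta)\|_\infty\le h\}.
\end{equation}

Condition on $v$ and on $A_1,\dots,A_s$, and fix $\beta$. The coordinate $\Phi_{t,j}(\beta)$ is the imaginary part of the $j$th row of $A_t$ applied to the fixed vector
\[
e^{-i\varphi_{t,j}}\big(e^{-i\beta_{t,j}}v'_{t-1}-v_{t-1}\big)/\|v_{t-1}\| .
\]
The coordinates are therefore independent centred Gaussians. Their variances are $1-\re(\xi_{t-1}e^{-i\beta_{t,j}})$, where $\xi_t=\sum_jw_{t,j}e^{i\beta_{t,j}}$ for $t>s$. Their densities are at most $g(\xi_{t-1},\beta_{t,j})$. By Eq.~\eqref{eq:count}, Fatou's lemma and Tonelli's theorem, the conditional expectation of $N_{s,J}$ is at most
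\[
e^{-0.96m}\int\prod_{t>s}\prod_jg(\xi_{t-1},\beta_{t,j})\,d\beta .
\]
Next average over $v_{s+1},\dots,v_T$. Their weight vectors are independent and uniform on the simplex, so the integral becomes $(\mathcal{L}^{T-s}1)(\xi_s)$. Since $1\le V$, Lemma~\ref{lem:overlap} yields
\[
\E\big[N_{s,J}\mid v_0,\dots,v_s,A_1,\dots,A_s\big]\le e^{-0.03m}\,V(\xi_s).
\]
Together with Eq.~\eqref{eq:start}, this gives
\begin{equation}\label{eq:branch}
\Pr[N_{s,J}\ge1]\le e^{-0.01m}+\mathcal{O}\big(e^{-0.02(T-s)}\big).
\end{equation}

\textit{Step 4: fixing the blocks.} Let $G$ consist of the light vectors $v$ with $N_{s,J}=0$ for all $1\le s\le T-K$ and all $J$. This condition is semialgebraic in $v$ and the blocks, and is invariant under rescaling $v$. Property 2 follows from Step 2. Sum Eq.~\eqref{eq:branch} over $s$ and over the fewer than $2^M$ sets $J$, and add the bound from Step 1. This gives $\Pr[v\notin G]\le C_1e^{-c_1K}$. By Fubini's theorem, the same bound holds for some fixed choice of the blocks.
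\end{proof}

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:every}}

Fix a small $\delta>0$, to be chosen at the end in terms of $\eps$. In this appendix, all constants in $\mathcal{O}(\cdot)$ are absolute. We work with the rescaled vector $Z=\sqrt d\,\psi$, whose record is $d$ times that of $\psi$.

\subsection{Two local decoders}

\textit{Edge decoder.} Let $z,z'$ be two root amplitudes. For each $\omega\in\{1,i\}$, take $B$ further indices at level $1$, called \textit{probes}, whose rows of $A$ compute $z+\omega z'$. A probe with amplitude $p$ has current $\im[\bar p(z+\omega z')]$. Denote these currents by $c_{\omega,l}$, and put
\begin{equation}
Y=\sum_{\omega\in\{1,i\}}\frac\omega2\Big(\frac2B\sum_{l=1}^Bc_{\omega,l}^2-|z|^2-|z'|^2\Big).
\end{equation}
For standard Gaussian amplitudes, the law of large numbers gives $\frac2B\sum_lc_{\omega,l}^2\to|z+\omega z'|^2$ as $B\to\infty$. Hence $Y\to z\overline{z'}$ almost surely. Fix $B$ so that the set
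\[
\{zz'Y\ne0,\ |\sgn Y-\sgn(z\overline{z'})|<\delta\}\subset\CC^{2+2B}
\]
has Gaussian measure greater than $1-\delta$. This set is open and invariant under a global phase. It contains a phase-invariant open set $O_1$, with compact closure inside it, whose measure is still greater than $1-\delta$.

The edge decoder outputs $\sgn Y$. Since $Y$ is a polynomial in the record, compactness gives a $\sigma_1>0$ with the following property. If the amplitudes lie in $O_1$ and the input record has $\ell_1$ error at most $\sigma_1$, then the output is within $\delta$ of $\sgn(z\overline{z'})$.

\textit{Chain decoder.} Fix $K$ with $C_1e^{-c_1K}<\delta$. Then fix $T>K$ so large that
\begin{equation}\label{eq:waste}
1+8B+MK\le\delta b,\qquad b:=1+8B+MT .
\end{equation}
Take the blocks and the set $G$ from Lemma~\ref{lem:chain}. Choose a phase-invariant compact set $G_0\subset G$ of Gaussian measure greater than $1-\delta$. Let $R(v)$ be the record of $v$, and let $f(v)$ be the list of relative phases $\sgn(v_{t,j}\overline{v_0})$ for $1\le t\le T-K$.

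Both maps are continuous near $G_0$, and on $G_0$ the value of $R$ determines that of $f$. By compactness there is a $\sigma_2>0$ such that, on the open $\sigma_2$-neighbourhood $O_2$ of $G_0$, no entry vanishes and
\[
\|R(v)-R(v')\|_1\le3\sigma_2\quad\Longrightarrow\quad\|f(v)-f(v')\|_\infty\le\delta .
\]
Fix a finite list of vectors in $O_2$ whose records are $\sigma_2$-dense in the bounded set $R(O_2)$. The chain decoder finds the listed vector whose record is nearest to its input, and returns the value of $f$ there. Suppose that $v\in O_2$ and that the input has error at most $\sigma_2$. The selected record is then within $3\sigma_2$ of $R(v)$, so every returned phase is correct to within $\delta$.

Put $\sigma=\min(\sigma_1,\sigma_2)$. None of these choices depends on $d$.

\subsection{The second basis}

Let $\nu$ be the largest perfect square with $b\nu\le d$. For large $d$ we have $b\nu\ge(1-\delta)d\ge d/2$. We use the Margulis--Gabber--Galil expander~\cite[Sec.~8]{hlw} on the $\nu$ vertices $\mathbb{Z}_{\sqrt\nu}\times\mathbb{Z}_{\sqrt\nu}$. It is generated by four explicit affine permutations. Let $\mathcal{E}$ be the multiset of pairs $(a,a')$ in which $a'\ne a$ is the image of $a$ under one of them. Each vertex lies on at most eight edges. The spectral gap of this graph states that, for every $h\in\CC^\nu$ with mean $\langle h\rangle$,
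\begin{equation}\label{eq:gap}
\sum_{(a,a')\in\mathcal{E}}|h_a-h_{a'}|^2\ge(8-5\sqrt2)\sum_a|h_a-\langle h\rangle|^2 .
\end{equation}

To each vertex $a$ assign a \textit{cell} of $b$ indices. The cell contains a copy of the chain, whose root we also denote by $a$. It contains $2B$ probes for each edge $(a,a')$ leaving $a$, coupled to the roots $a$ and $a'$ as above. All unused indices, inside or outside the cells, have level $0$ and are uncoupled. This defines $A$. Its entries come from a fixed finite list, and the number of nonzero entries in each row and column is bounded independently of $d$. The same is therefore true of $\|A\|$ and $C_A$.

Define $U$ by Eq.~\eqref{eq:U}. We estimate the record of $Z$ by the numbers $d\hat P_j$ and $d(\hat Q_j-\hat P_j)/(2\theta^{t(j)})$. By Lemma~\ref{lem:weak}, their total $\ell_1$ error is at most $\kappa d$, where
\[
\kappa=C_A\theta+\eta\,(1+\theta^{-T}).
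\]
Choose first $\theta$ and then $\eta\le\delta$ so that $\kappa\le\sigma\sqrt\delta/(18b)$. Each entry of the record is read by at most nine local decoders. The number of decoders whose input has error greater than $\sigma$ is thus at most
\begin{equation}\label{eq:noisy}
9\kappa d/\sigma\le\sqrt\delta\,\nu .
\end{equation}

\subsection{The set $S$}

Call an edge \textit{atypical} if its root and probe coordinates of $Z$ lie outside $O_1$. Call a cell atypical if its chain coordinates lie outside $O_2$. Let $S$ be the set of states that have at most $\sqrt\delta\,\nu$ atypical edges and cells in total, and that satisfy
\begin{equation}\label{eq:fourth}
\frac1d\sum_j|Z_j|^4\le\delta^{-1/4}.
\end{equation}

Let $\psi$ be the image of a fixed state under a $k$-admissible unitary. This includes the case that $\psi$ has law $\mu_d$. We claim that, for $k$ and $d$ above thresholds that depend only on $\delta$, each edge and each cell is atypical with probability at most $\delta$.

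Suppose not. Then there is a sequence of counterexamples with $k,d\to\infty$. Multiply $\psi$ by an independent uniform phase. This does not affect atypicality, and it makes every moment with unequal degrees in $Z$ and $\bar Z$ vanish. For the other moments, recall that $\rho_l$ is the sum of the $l!$ permutation operators divided by $d(d+1)\cdots(d+l-1)$. By Eq.~\eqref{eq:design} and its partial traces, every joint moment of the finitely many coordinates concerned tends to the corresponding standard Gaussian moment. These coordinates therefore converge in distribution to a standard Gaussian vector. The sets $O_1$ and $O_2$ are open and have Gaussian measure greater than $1-\delta$, so the portmanteau theorem gives a contradiction.

The expected number of atypical edges and cells is thus at most $5\delta\nu$. For $k\ge2$ we also have $\E|Z_j|^4\le3$. By Markov's inequality,
\begin{equation}\label{eq:S}
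\Pr[\psi\notin S]\le5\sqrt\delta+3\delta^{1/4}.
\end{equation}

\subsection{Joining the cells}

Fix $\psi\in S$ and data with errors at most $\eta$. By the definition of $S$ and Eq.~\eqref{eq:noisy}, all but $2\sqrt\delta\,\nu$ local decoders are correct to within $\delta$. Every output has modulus one. Let $s_a=\sgn Z_a$, and let $\chi_{aa'}$ be the output for the edge $(a,a')$. Define
\[
\mathcal{D}(u)=\sum_{(a,a')\in\mathcal{E}}|u_a-\chi_{aa'}u_{a'}|^2\qquad(u\in\CC^\nu).
\]
Then $\mathcal{D}(s)=\sum_{\mathcal{E}}|\chi_{aa'}-s_a\overline{s_{a'}}|^2=\mathcal{O}(\sqrt\delta\,\nu)$.

The estimator finds a vector $u$ with $\|u\|^2=\nu$ that minimises $\mathcal{D}$ to within $\delta\nu$. This is an eigenvector computation. It then sets $\hat s_a=\sgn u_a$. Comparison with $s$ gives $\mathcal{D}(u)=\mathcal{O}(\sqrt\delta\,\nu)$.

Let $r\in[0,1]$ be the mean of the numbers $|u_a|$. Since $\big||u_a|-|u_{a'}|\big|\le|u_a-\chi_{aa'}u_{a'}|$, Eq.~\eqref{eq:gap} gives
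\[
\nu(1-r^2)=\sum_a(|u_a|-r)^2=\mathcal{O}(\sqrt\delta\,\nu).
\]
Hence $\|\hat s-u\|^2=2\nu(1-r)=\mathcal{O}(\sqrt\delta\,\nu)$. As the degrees are bounded, $\mathcal{D}(\hat s)=\mathcal{O}(\sqrt\delta\,\nu)$. The numbers $h_a=\hat s_a\overline{s_a}$ satisfy
\[
|h_a-h_{a'}|\le|\hat s_a-\chi_{aa'}\hat s_{a'}|+|\chi_{aa'}-s_a\overline{s_{a'}}| .
\]
Apply Eq.~\eqref{eq:gap} to $h$, and put $e^{i\alpha}=\sgn\langle h\rangle$. This is a point of the unit circle nearest to $\langle h\rangle$, so $|h_a-e^{i\alpha}|\le2|h_a-\langle h\rangle|$. We conclude that
\begin{equation}\label{eq:sync}
\sum_a|\hat s_a-e^{i\alpha}s_a|^2=\mathcal{O}(\sqrt\delta\,\nu).
\end{equation}

If $j$ lies in levels $1,\dots,T-K$ of the chain in cell $a$, let $\zeta_j$ be $\hat s_a$ times the relative phase returned by the chain decoder. For all other $j$, let $\zeta_j=1$. The estimate is the unit vector with entries
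\[
\hat\psi_j=\zeta_j\sqrt{\hat P_j}.
\]
For fixed $\delta$, it is computed in time $\mathrm{poly}(d)$.

Put $e_j=|\zeta_j-e^{i\alpha}\sgn\psi_j|\le2$. By Eq.~\eqref{eq:waste} and the choice of $\nu$, at most $2\delta d$ indices receive the default value $\zeta_j=1$. Cells whose chain decoder fails contain at most $2\sqrt\delta\,d$ indices. Every remaining index in cell $a$ has $e_j\le\delta+|\hat s_a-e^{i\alpha}s_a|$. Equation~\eqref{eq:sync} therefore gives $\frac1d\sum_je_j^2=\mathcal{O}(\sqrt\delta)$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:fourth},
\[
\sum_jP_je_j^2\le\Big(\frac1d\sum_j|Z_j|^4\Big)^{1/2}\Big(\frac4d\sum_je_j^2\Big)^{1/2}=\mathcal{O}(\delta^{1/8}).
\]
Finally, $\sum_j\big(\sqrt{\hat P_j}-\sqrt{P_j}\big)^2\le\|\hat\bP-\bP\|_1\le\delta$, so
\begin{equation}\label{eq:final}
1-|\braket{\hat\psi|\psi}|^2\le\|\hat\psi-e^{i\alpha}\psi\|^2\le2\delta+2\sum_jP_je_j^2=\mathcal{O}(\delta^{1/8}).
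\end{equation}
Choose $\delta$ so that the bounds in Eqs.~\eqref{eq:S} and~\eqref{eq:final} are at most $\eps$. This proves both theorems. \qed

\section{Proof of Theorem~\ref{thm:exact}}

Write $d-1=MT+r$ with $0\le r<M$. Arrange the indices as one chain of length $T$, followed by a last level of $r$ indices. Couple this last level to level $T$ by any block with nonzero rows. The notion of a regular vector, and the two facts stated before Lemma~\ref{lem:chain}, extend to it without change. Let $K\ge1$ be the least integer with $C_1e^{-c_1K}\le\delta/2$.

If $T\ge K$, take the blocks from Lemma~\ref{lem:chain}. Let $\Lambda$ be the set of regular states whose levels $0,\dots,T$ lie in $G$. Since $G$ is invariant under scalars, and the last level is almost surely regular, $\mu_d(\Lambda)\ge1-\delta/2$. If $T<K$, take any blocks with nonzero rows and let $\Lambda$ be the set of all regular states, which has full measure.

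Partition $\Lambda$ according to the signs of the numbers $y_{t,j}$ with $t>T-K$. There are at most $2^{M(K+1)}\le\delta^{-C}$ parts, for an absolute constant $C$. Within each part the record determines the state. Indeed, Lemma~\ref{lem:chain} fixes the levels up to $T-K$, and the signs then fix the remaining levels one after another. Choose a compact subset of each part, losing at most $\delta/2$ in total measure.

It remains to pass from records to outcome distributions. On the states with no zero entry, use as local coordinates the numbers $P_j$ and the phases relative to the root, for $j\ne0$. Consider the map
\[
\Gamma_\theta(\psi)=\Big(P_j,\ \frac{Q_j-P_j}{2\theta^{t(j)}}\Big)_{j\ne0}.
\]
By Lemma~\ref{lem:weak}, $\Gamma_\theta$ and its derivative converge uniformly on compact sets, as $\theta\to0$, to the map $\Gamma_0=(P_j,c_j)_{j\ne0}$ and its derivative. The map $\Gamma_0$ is injective on each of our compact sets. Its derivative is triangular, and by Eq.~\eqref{eq:jac} it is invertible at every regular state.

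Suppose that $\Gamma_\theta$ fails to be injective on one of these sets for arbitrarily small $\theta$. Then there are $\theta_l\to0$ and states $\psi_l\ne\psi'_l$ in the set with $\Gamma_{\theta_l}(\psi_l)=\Gamma_{\theta_l}(\psi'_l)$. Along a subsequence both sequences converge, and the injectivity of $\Gamma_0$ forces a common limit $\psi$. Along a further subsequence, the normalised coordinate differences converge to a unit vector $u$. Taking the limit of the difference quotients gives $D\Gamma_0(\psi)u=0$, which is a contradiction.

There are finitely many sets, so one small $\theta>0$ makes $\Gamma_\theta$ injective on all of them. As $\Gamma_\theta$ is a function of $(\bP,\bQ)$, the two bases are informationally complete on each set. The last statement of the theorem is the case $\delta=1/2$. \qed

\end{document}
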